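# Hardness of Computing Approximate $\ell_p$ Sensitivities in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_p$ sensitivity of a row of $\mathbf A\in\mathbb R^{n\times d}$ is the largest share of $\|\mathbf A\mathbf x\|_p^p$ that the row can account for. For $p=2$, all sensitivities can be approximated in *input-sparsity time*, $\widetilde O(\mathrm{nnz}(\mathbf A)+\mathrm{poly}(d))$. The work of Padmanabhan, Woodruff and Zhang left open whether this is possible for any other $p$.

We show that it is impossible for every rational $p\ge1$ other than $2$, unless formula satisfiability can be decided exponentially faster than by exhaustive search. For each fixed additive term $\mathrm{poly}(d)$, the lower bound survives a small power of $d$ in both the approximation factor and the cost per nonzero entry. For $p<2$ it also applies to overestimates that are accurate only in their sum. For $p=1$, a cost of $d^{1-\varepsilon}$ per nonzero entry would beat exhaustive search for general circuits. The proofs encode a long computation in one matrix, and each input to it in one sparse row.

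## 1 Introduction

Sensitivities [LS10, FL11] are the standard measure of the importance of a datapoint in a sum of losses. In $\ell_p$ regression, sampling by sensitivities can give much smaller summaries than the worst-case bounds [WY23]. The obstacle is that each score is defined by its own optimization problem.

For $p=2$ the scores are leverage scores, and the $n$ problems can be solved together in input-sparsity time [CW13, CLM+15]. The same holds for $\ell_p$ Lewis weights when $p<4$ [CP15]. However, Lewis weights determine the sensitivities only up to a factor $d^{|1-p/2|}$ [WY23, Pad26].

Padmanabhan, Woodruff and Zhang [PWZ23] set out to close this gap. They estimate the *sum* of the sensitivities in input-sparsity time. For the individual $\ell_1$ sensitivities, they obtain overestimates whose sum is inflated by a factor $O(\alpha)$, in time $\widetilde O(\mathrm{nnz}(\mathbf A)+nd^\omega/\alpha)$. Each of these methods for individual scores loses a power of $d$, either in accuracy or in time per row. We show that such a loss is necessary unless satisfiability has much faster algorithms.

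### 1.1 Our contributions

**Definition 1.1.** For a matrix $\mathbf A$ of full column rank with rows $\mathbf a_i$, let
$$\sigma_i=\max_{\mathbf x\ne0}\frac{|\mathbf a_i^\top\mathbf x|^p}{\|\mathbf A\mathbf x\|_p^p},\qquad \mathfrak S=\sum_i\sigma_i .$$
Suppose that $\widetilde\sigma_i\ge\sigma_i$ for all $i$. We call $\widetilde{\boldsymbol\sigma}$ an *$\alpha$-approximation* if $\widetilde\sigma_i\le\alpha\sigma_i$ for all $i$, and an *$\alpha$-overestimate* if $\sum_i\widetilde\sigma_i\le\alpha\mathfrak S$.

As in [PWZ23], $\widetilde O$ hides factors $n^{o(1)}$. We use two hypotheses about bounded-error algorithms for satisfiability on $\nu$ variables.

- **Formula hypothesis.** There is no $\varepsilon>0$ such that formulas of size $2^{\varepsilon\nu}$ can be handled in time $O(2^{(1-\varepsilon)\nu})$.
- **Circuit hypothesis.** There is no $\varepsilon>0$ such that circuits of every polynomial size can be handled in time $O(2^{(1-\varepsilon)\nu})$.

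**(1) No input-sparsity algorithm for $p\ne2$.** This is our main result.

**Theorem 1.2 (All sensitivities).** *Fix a rational $p\ge1$ with $p\neq2$, and assume the formula hypothesis. For every $E\ge4$ there is $\delta\ge(\log E)^{-O_p(1)}$ such that no algorithm computes an $\widetilde O(d^\delta)$-approximation of the $\ell_p$ sensitivities in time*
$$\widetilde O\big(\mathrm{nnz}(\mathbf A)\,d^{\delta}+d^E\big).$$
*For $p<2$, the same holds for $\widetilde O(d^\delta)$-overestimates.*

Algorithms with polylogarithmic overhead would have consequences for unrestricted circuits too.

**Theorem 1.3 (General circuits).** *Fix $p$ as above and constants $\varepsilon>0$ and $E$. Put $\alpha=2^{(\log n)^{1-\varepsilon}}$. If $\alpha$-approximations can be computed in time $O(\alpha\,(\mathrm{nnz}(\mathbf A)+d^E))$, then satisfiability of polynomial-size circuits can be decided in time $2^{\nu-\nu/(\log\nu)^{O(1)}}$.*

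**(2) Almost $d$ operations per nonzero entry for $p=1$.** Here the lower bound for very sparse matrices is almost $nd$, the size of a dense matrix.

**Theorem 1.4 ($\ell_1$ sensitivities).** *Assume the circuit hypothesis, and fix $\varepsilon\in(0,1)$ and $E$. No algorithm computes a $2^{(\log n)^{1-\varepsilon}}$-approximation of the $\ell_1$ sensitivities in time*
$$\widetilde O\big(\mathrm{nnz}(\mathbf A)\,d^{1-\varepsilon}+d^E\big),$$
*even for matrices with $nd^{o(1)}$ nonzero entries.*

**(3) Sensitivities evaluate programs in bulk.** All three theorems come from one unconditional reduction (Theorem 3.2). It turns a program into a matrix $\mathbf B$, and each input $v$ into a row $\mathbf a_v$ whose sensitivity is large exactly when $v$ is accepted. The sparsity of $\mathbf a_v$ does not depend on the running time of the program.

The difficulty is that a norm is convex and symmetric. Any short signed combination of cheap vectors is cheap, so we cannot force variables to be Boolean, or even nonnegative. We therefore track a fingerprint of the entire memory, and show that a word can be read from it almost without loss (Lemma 3.1). The assumption $p\ne2$ enters through a single $2\times2$ identity, which the maximum modulus principle then amplifies.

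We do not determine the optimal exponents. In particular, we do not know whether $\delta$ in Theorem 1.2 can be taken independent of $E$. Our results do not address the maximum sensitivity.

### 1.2 Related work

The closest earlier result is in [PWZ23], which reduces leave-one-out multiple regression to sensitivity approximation. That yields a lower bound if the known algorithms for this regression problem are assumed to be optimal. Kalai, Raz and Regev [KRR16] proved that approximating a linear program over a fixed polyhedron is P-hard under quasi-polynomial reductions. They can impose linear inequalities exactly, whereas we have only a norm.

Hypotheses about formula and circuit satisfiability were used for fine-grained lower bounds in [AHVW16]. Several stronger or incomparable hypotheses have recently been refuted, including ETH [Ope26] and the 3SUM and APSP hypotheses [AV26]. The algorithm of [Ope26] concerns CNFs of bounded width. To our knowledge, both of our hypotheses remain open.

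Our reduction borrows several ideas. Splitting the variables and listing assignments is due to Williams [Wil05]. Encoding each partial assignment algebraically to create a gap follows distributed PCPs [ARW17], and carrying a low-degree extension through a computation follows [GKR08]. Hiding an address on a random curve comes from instance hiding and private information retrieval [BF90, CGKS98]. We also use reversible computation [Ben73]. The complex-analytic step is a standard two-constants argument, close in spirit to Pisier's use of holomorphic semigroups [Pis82].

## 2 Notation and preliminaries

Fix a rational $p\ge1$ with $p\neq2$, and let $1/p+1/q=1$. Constants may depend on $p$. Logarithms are binary, $\mathrm i$ is the imaginary unit, and $|c|$ is the Hamming weight of a bit string $c$. Algorithms run on a word RAM and succeed with probability at least $2/3$.

Invertible changes of variables preserve sensitivities. Scaling each row by a factor in $[1/2,1]$ changes them by a factor of at most $2^p$. So the real scaling factors in Section 4 may be rounded to powers of two, which affects only constants. After clearing denominators, all our hard matrices have integer entries of $O(\log n)$ bits.

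**Programs.** The memory has two banks. Bank $j\in\{0,1\}$ has $W_j\ge4$ words of $b_j$ bits, where $1\le b_0\le b_1$. Put $V_j=(\mathbb F_2^{b_j})^{W_j}$ and $V=V_0\times V_1$. An *instruction reading word $w$* is a map
$$\pi(u)=u+\tau(u_w)\qquad(u\in V),$$
where $\tau$ is given by a table and all its values vanish on word $w$.

A *program* consists of instructions $\pi_1,\dots,\pi_T$, at most $2^{b_j}$ of which read bank $j$, and an output word $o$ in bank $1$. On input $v\in V_0$ it starts from $(v,0)$. It accepts if word $o$ is nonzero at the end.

**Kernels and tests.** Let $U$ be a finite vector space over $\mathbb F_2$. We store functions on $U$ by their Fourier expansions $g=\sum_\chi\widehat g(\chi)\chi$, where $\chi:U\to\{\pm1\}$ ranges over the characters. The *size* of a list of functions is the total number of terms stored. A *kernel* is a convex combination $K$ of characters, so $K(0)=1$ and $|K|\le1$.

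**Definition 2.1.** A *test* is a list $\mathbf f=(f_1,\dots,f_M)$ of complex functions on $U$ with $\|\mathbf f(u)\|_p\le1$ for all $u$. The *price* of a function $g$ is
$$[g]_{\mathbf f}=\max_{v\in U}\ \min\Big\{\|\mathbf h\|_q:\ g(u+v)=\sum_lh_lf_l(u)\text{ for all }u\in U\Big\},$$
where an empty minimum is $\infty$.

The price is a norm on the complex vector space where it is finite. It is a version of the norm of the Figà-Talamanca–Herz algebra, with one side of the factorization prescribed.

**Fact 2.2 (Building tests).**

1. *Products.* The list $\mathbf f\otimes\mathbf f'$ of pairwise products is a test, and $[gg']_{\mathbf f\otimes\mathbf f'}\le[g]_{\mathbf f}[g']_{\mathbf f'}$. Sizes multiply.
2. *Mixtures.* The concatenation $\mathbf f=L^{-1/p}(\mathbf f_1,\dots,\mathbf f_L)$ is a test, and $[\frac1L\sum_lg_l]_{\mathbf f}\le\max_l[g_l]_{\mathbf f_l}$. In particular, $[g]_{\mathbf f}\le L[g]_{\mathbf f_l}$. Sizes add.
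3. *Linear maps.* For a linear map $c$ into $U$, we have $[g\circ c]_{\mathbf f\circ c}\le[g]_{\mathbf f}$. The size does not increase.
4. *Tables.* The indicators of the fibers of a linear map of rank at most $k$ form a test of size at most $4^k$. Each such indicator has price at most $1$. A function $g$ that is constant on fibers has price at most $2^k\max|g|$.
5. *Kernels.* A kernel $K$ has price at most $1$ under the test $(\widehat K(\chi)^{1/p}\chi)_\chi$.

*Proof.* For 1, tensor the coefficient vectors. For 2, concatenate them and multiply by $L^{-1/q}$. For 3, use the coefficients for the shift $c(v)$. For 4, the coefficients are the values of the shifted function. For 5, they are $\widehat K(\chi)^{1/q}\chi(v)$. ∎

Each operation takes time polynomial in the size of its result and the number of bits of precision. We also use the following known results, all with polynomial-time constructions.

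**Fact 2.3.**

1. [Jus72] There is a constant $c_0$ such that, for every $b$, there are $c_0b$ linear forms on $\mathbb F_2^b$ of which at least $b$ equal $1$ at each nonzero point.
2. [Spi71] A formula of size $s$ has an equivalent formula of fan-in two and depth $O(\log s)$.
3. [VV86] Adding $O(\nu)$ suitably random parity constraints to a satisfiable formula leaves exactly one solution with probability $\Omega(1/\nu)$.
4. [ABI86] There is a list of $r^{O(1)}$ vectors in $\{\pm1\}^r$ whose uniform distribution has unbiased, four-wise independent coordinates.

## 3 Encoding computations in sensitivities

We think of a kernel value $K(u+v)$ as the overlap between fingerprints of two memory states $u$ and $v$. The next lemma gives one kernel for which the overlap is certifiably small whenever the states differ at any given address. We prove it in Section 3.1.

**Lemma 3.1 (Reading a word).** *For all $b\ge1$ and $W\ge4$ there are a kernel $K$ on $(\mathbb F_2^b)^W$ and tests $\mathbf f_1,\dots,\mathbf f_W$ such that*
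$$\big[K(z)\,\mathbf 1\{z_w\ne0\}\big]_{\mathbf f_w}\le2^{-20b}\qquad\text{for all }w.$$
*The coefficients of $K$ are rational. Their common denominator, all sizes, and the construction time per bit of precision are at most $2^{b(\log W)^{O(1)}}$.*

Given a program, let $K_j$ be the kernel for bank $j$. Put $K(z,z')=K_0(z)K_1(z')$, and let $\Gamma$ be the set of characters occurring in $K$. For a word $w$ in bank $j$, put $\theta_w=2^{-10b_j}$. Multiplying the test of Lemma 3.1 by the kernel test of the other bank gives a test $\mathbf f_w$ on $V$ with
$$[D_w]_{\mathbf f_w}\le\theta_w^2,\qquad\text{where } D_w(z)=K(z)\mathbf 1\{z_w\ne0\}.\tag{3.1}$$

Define $\pi_0:V_0\to V$ by $\pi_0(v)=(v,0)$. We use real variables $x_{t,\chi}$ for $-1\le t\le T$. Here $\chi$ is a character of $V_0$ when $t=-1$, and of $V$ otherwise. Write
$$X_t[g]=\sum_\chi\widehat g(\chi)\,x_{t,\chi},$$
and apply $X_t$ to lists entrywise. We keep only the variables that occur below.

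> **Algorithm 1. Compiling a program into a matrix**
>
> **Input:** A program in which $\pi_t$ reads word $w_t$.
>
> **Output:** A matrix $\mathbf B$ and a map $v\mapsto\mathbf a_v$.
>
> 1. Set $\Theta=5\cdot2^{-9b_0}$ and $\Lambda=(T+2)/\Theta$.
> 2. For $0\le t\le T$ and $\chi\in\Gamma$, create the row $\Lambda\,(X_t[\chi]-X_{t-1}[\chi\circ\pi_t])$.
> 3. For $\chi\in\Gamma$, create the row $\Lambda\,X_T[\chi(u)\mathbf 1\{u_o=0\}]$.
> 4. For $1\le t\le T$, create the blocks of rows $\theta_{w_t}X_{t-1}[\mathbf f_{w_t}]$ and $\theta_{w_t}X_{t-1}[\mathbf f_{w_t}\circ\pi_t]$. Also create the block $\theta_oX_T[\mathbf f_o]$.
> 5. Append $(\Theta/d)\mathbf I$, where $d$ is the number of variables. Call the result $\mathbf B_0$.
> 6. Split each row into its real and imaginary parts, obtaining $M$ rows. Round the entries to dyadic rationals with error at most $\Theta/(2Md^2)$. Call the result $\mathbf B$.
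> 7. Define $\mathbf a_v$ by $\mathbf a_v^\top\mathbf x=X_{-1}[K_0(\cdot+v)]$.

**Theorem 3.2.** *There is a constant $C$ such that the following holds with*
$$N_j=2^{b_j(\log W_j)^C},\qquad N=N_0N_1,\qquad R=2^{b_0}.$$
*The matrix $\mathbf B$ has full column rank and at most $N$ rows, and is computed in time $O(N)$. The row $\mathbf a_v$ depends only on $v,b_0,W_0$. It is supported on a fixed set of at most $N_0$ input coordinates, and is computed in time $O(N_0)$. Moreover:*

*(i) If $v$ is accepted, some $\mathbf x$ satisfies $\mathbf a_v^\top\mathbf x=1$, $\|\mathbf B\mathbf x\|_p\le1/R$, and $|\mathbf a_{v'}^\top\mathbf x|\le1$ for all $v'$.*

*(ii) If $v$ is rejected, then $|\mathbf a_v^\top\mathbf x|\le\|\mathbf B\mathbf x\|_p/R$ for all $\mathbf x$.*

*Proof.* Let $v_{-1}=v$ and $v_t=\pi_t(v_{t-1})$ be the states of the run. The weights $\theta$ of the blocks in Line 4 sum to at most $2\cdot2^{-9b_0}+3\cdot2^{-9b_1}\le\Theta$. We first analyze $\mathbf B_0$.

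**Accepted inputs.** Set $x_{t,\chi}=\chi(v_t)$, so that $X_t[g]=g(v_t)$. The rows of Lines 2 and 3 vanish. Lines 4 and 5 each contribute norm at most $\Theta$, so $\|\mathbf B_0\mathbf x\|_p\le2\Theta$. Also $\mathbf a_{v'}^\top\mathbf x=K_0(v+v')$, which gives the other two claims in (i).

**Rejected inputs.** Fix any $\mathbf x$ and put $\rho=\|\mathbf B_0\mathbf x\|_p$. Define
$$\Phi_{-1}=\mathbf a_v^\top\mathbf x,\qquad\Phi_t=X_t[K(\cdot+v_t)]\quad(0\le t\le T).$$
The Fourier coefficients of $K(\cdot+v_t)$ are supported on $\Gamma$, and their absolute values sum to $1$. Line 2 therefore gives
$$\big|\Phi_t-X_{t-1}[K(\pi_t(\cdot)+v_t)]\big|\le\rho/\Lambda.\tag{3.2}$$
For $t=0$ this says $|\Phi_0-\Phi_{-1}|\le\rho/\Lambda$, because $K_1(0)=1$.

For $t\ge1$ and $w=w_t$, every $u\in V$ satisfies
$$K(\pi_t(u)+v_t)-K(u+v_{t-1})=D_w(\pi_t(u)+v_t)-D_w(u+v_{t-1}).\tag{3.3}$$
Indeed, if $u$ and $v_{t-1}$ agree on word $w$, the instruction adds the same vector to both, and both sides vanish. Otherwise they differ on $w$ before and after the instruction, so $D_w=K$ at both arguments.

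By (3.1), the two terms on the right of (3.3) are combinations of $\mathbf f_w\circ\pi_t$ and of $\mathbf f_w$, with coefficient vectors of $\ell_q$ norm at most $\theta_w^2$. By Hölder's inequality and Line 4, $X_{t-1}$ maps each term to a number of modulus at most $\theta_w\rho$. With (3.2), this gives
$$|\Phi_t-\Phi_{t-1}|\le\rho/\Lambda+2\theta_{w_t}\rho.$$
Since word $o$ of $v_T$ is zero,
$$K(u+v_T)=K(u+v_T)\mathbf 1\{u_o=0\}+D_o(u+v_T).$$
Lines 3 and 4 thus give $|\Phi_T|\le\rho/\Lambda+\theta_o\rho$. Summing these bounds,
$$|\mathbf a_v^\top\mathbf x|\le\big((T+2)/\Lambda+\Theta\big)\rho=2\Theta\rho.$$

**Rounding.** Splitting rows changes $\|\mathbf B_0\mathbf x\|_p$ by a factor of at most $2$. The resulting norm is at least $(\Theta/d)\|\mathbf x\|_\infty$ by Line 5, and rounding changes it by at most half of that amount. So $\mathbf B$ has full column rank, and $\|\mathbf B\mathbf x\|_p$ is within a factor $4$ of $\|\mathbf B_0\mathbf x\|_p$. Since $8\Theta\le1/R$, claims (i) and (ii) follow.

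**Runtime.** Composing with an instruction, or multiplying by $\mathbf 1\{u_o=0\}$, multiplies the size of a function by at most $2^{b_1}$. Also $T\le2^{b_1+1}$. Hence the cost of building $\mathbf B$ is polynomial in the bounds of Lemma 3.1 for the two banks, and $\mathbf a_v$ involves only bank $0$. Increasing $C$ by one at least squares each $N_j$, so a large enough $C$ absorbs these polynomials. The entries and their common denominator have $O(\log N)$ bits. ∎

### 3.1 Reading a word from a fingerprint

Put
$$\eta=\frac{2^{-1}-2^{1-p}}{1+2^{-p}},\qquad\beta=\frac{\pi}{2\arctan|\eta|}.$$
Since $p\ne2$, we have $0<|\eta|\le1/2$. This is the only use of $p\neq2$ in the proof of Theorem 3.2. We adopt the convention $0^0=1$.

**Lemma 3.3.** *For each $\xi\in\{0,\mathrm i\eta,-\mathrm i\eta\}$, the function $c\mapsto\xi^c$ on $\mathbb F_2$ has price at most $1$ under a test of size at most $4$.*

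*Proof.* For $\xi=0$, use the table test. For $\xi=\mathrm i\eta$, define functions on $\mathbb F_2$ by their values at $0$ and $1$:
$$f=(1+2^{-p})^{-1/p}\,(1,\ \mathrm i/2),\qquad h=(1+2^{-p})^{-1/q}\,(1,\ -\mathrm i\,2^{1-p}).$$
Then $\|f\|_p=\|h\|_q=1$, also when $p=1$, and
$$\sum_{y\in\mathbb F_2}f(u+y)h(v+y)=\begin{cases}1&u=v,\\ \mathrm i\eta&u\ne v.\end{cases}$$
The two shifts of $f$ form the required test. Complex conjugation handles $-\mathrm i\eta$. ∎

**Lemma 3.4 (Reading a bit).** *For $W\ge4$ there are a kernel $K$ on $\mathbb F_2^W$ and, for each $w$, a test under which $K(z)\mathbf 1\{z_w=1\}$ has price at most $2^{-21}$. They obey the bounds on size, denominator and time in Lemma 3.1 with $b=1$.*

*Proof.* Let $m$ be the larger of $\lceil\log W\rceil$ and a sufficiently large constant. Put $r=m^{\lceil\beta\rceil+1}$, and let $t$ be the least positive integer with $2^t\ge4t(mr+1)$. Set
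$$k=t(mr+1),\qquad\ell=t(2^t-1),\qquad s=\frac r{6\ell}.$$
Then $t=O(\log m)$ and $4k\le2^t\le8k$, so $\ell\le16t^2mr$. Hence
$$ks^\beta\ge\frac{mr}{(96t^2m)^\beta}\ge m.\tag{3.4}$$

**The kernel.** Let $\mathbb F$ be the field with $2^t$ elements. Identify the addresses with distinct points of $\{0,1\}^m\subseteq\mathbb F^m$. For $z\in\mathbb F_2^W$, let $\widetilde z$ be its multilinear extension, taking the value zero at unused points of the cube.

A *curve through $w$* is a polynomial map $\gamma:\mathbb F\to\mathbb F^m$ of degree at most $r$ with $\gamma(0)=w$. There are $2^{tmr}$ of them. Let $c_\gamma(z)\in\mathbb F_2^\ell$ list the bits of $\widetilde z(\gamma(y))$ for all $y\ne0$. The map $c_\gamma$ is $\mathbb F_2$-linear. Since $\widetilde z\circ\gamma$ has degree at most $mr$ and value $z_w$ at zero,
$$\operatorname{rank}c_\gamma\le k,\qquad z_w=1\ \Longrightarrow\ |c_\gamma(z)|\ge2^t-1-mr\ge3k.\tag{3.5}$$

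Let $\gamma$ be a uniformly random curve through $w$. Let $S\subseteq[\ell]$ contain each element independently with probability $s$. Define
$$K(z)=\Pr_{\gamma,S}\big[c_\gamma(z)_S=0\ \big|\ |S|\le r\big].$$
The values of $\gamma$ at any $r$ distinct nonzero points are independent and uniform. Therefore **$K$ does not depend on $w$**. It is an average of indicators of subspaces, so it is a kernel. Its size and denominator are $2^{m^{O(1)}}$.

**The test for one curve.** Fix $w$ and $\gamma$, and write $c=c_\gamma$ and $I(z)=\mathbf 1\{z_w=1\}$. For $\xi\in\{0,\pm\mathrm i\eta\}$ and $0\le l\le\ell$, let
$$g_{\xi,l}(z)=\binom\ell l^{-1}\sum_{|S|=l}\xi^{|c(z)_S|}.$$
By Lemma 3.3 and parts 1–3 of Fact 2.2, each $g_{\xi,l}$ has price at most $1$ under a test of size at most $8^\ell$. Take the mixture of these tests and the table test of $c$, which has $L=3\ell+4$ parts. Multiply it by the table test of $z\mapsto z_w$. Under the resulting test,
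$$[Ig_{\xi,l}]\le L,\qquad[Ig]\le L2^k\max|g|\quad\text{if $g(z)$ depends only on $c(z)$.}\tag{3.6}$$

**Amplification.** For $\zeta\in\mathbb C$, put $G_\zeta(z)=I(z)\zeta^{|c(z)|}$. This is a polynomial in $\zeta$ whose coefficients have finite price. We bound its price on the boundary of the triangle with vertices $1,\mathrm i\eta,-\mathrm i\eta$.

A point on one of the two sides meeting at $1$ has the form $\zeta=1-y+y\xi$, with $y\in[0,1]$ and $\xi=\pm\mathrm i\eta$. For such a point,
$$\zeta^{|c(z)|}=\prod_{j=1}^\ell\big(1-y+y\xi^{c(z)_j}\big)=\sum_l\binom\ell ly^l(1-y)^{\ell-l}g_{\xi,l}(z).$$
This is a convex combination, so $[G_\zeta]\le L$.

On the third side, $|\zeta|\le1/2$. By (3.5), $G_\zeta=I\cdot\zeta^{|c|}\mathbf 1\{|c|\ge3k\}$. So (3.6) gives $[G_\zeta]\le L2^{-2k}$.

Now let $Q(\zeta)=2^{k(1-\zeta)^\beta}$, using the principal branch. This function is holomorphic inside the triangle and continuous on its closure. On the sides meeting at $1$, the number $(1-\zeta)^\beta$ is purely imaginary by the choice of $\beta$, so $|Q|=1$. On the third side, the bound $\beta\le2/|\eta|$ gives
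$$|1-\zeta|^\beta\le(1+\eta^2)^{\beta/2}\le e^{|\eta|}<2,$$
so $|Q|\le2^{2k}$.

Thus $[Q(\zeta)G_\zeta]\le L$ on the whole boundary. The maximum modulus principle, applied to each linear functional of norm one, extends this bound to the interior. At $\zeta=1-s$, inequality (3.4) yields
$$[G_{1-s}]\le L2^{-ks^\beta}\le L2^{-m}.$$

**Conclusion.** We have $\Pr_S[c(z)_S=0]=(1-s)^{|c(z)|}$. Therefore
$$I(z)\Pr_S\big[c(z)_S=0,\ |S|\le r\big]=G_{1-s}(z)-\sum_{l>r}\Pr[|S|=l]\,I(z)g_{0,l}(z).$$
Since $\Pr[|S|>r]\le\binom\ell rs^r\le(e/6)^r\le2^{-r}$, this function has price at most $L(2^{-m}+2^{-r})$. Divide by $\Pr[|S|\le r]\ge1/2$, and take the mixture over all curves through $w$. The result is a test of size $2^{m^{O(1)}}$ with $[IK]\le4L2^{-m}$. As $L=m^{O(1)}$, this is at most $2^{-21}$. ∎

*Proof of Lemma 3.1.* Take the linear forms $\lambda_1,\dots,\lambda_{c_0b}$ of Fact 2.3. For $z\in(\mathbb F_2^b)^W$, let $z^j\in\mathbb F_2^W$ be obtained by applying $\lambda_j$ to each word. With $K'$ the kernel of Lemma 3.4, put $K(z)=\prod_jK'(z^j)$.

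For each nonzero $y\in\mathbb F_2^b$, choose a set $J_y$ of $b$ indices with $\lambda_j(y)=1$. Then
$$K(z)\mathbf 1\{z_w=y\}=\mathbf 1\{z_w=y\}\prod_{j\in J_y}\Big(K'(z^j)\mathbf 1\{z^j_w=1\}\Big)\prod_{j\notin J_y}K'(z^j).$$
Use the table test for the first factor, Lemma 3.4 for the next $b$ factors, and kernel tests for the rest. Under the product of these tests, the price is at most $2^{-21b}$. Taking the mixture over $y$ bounds the price of the sum by $2^b\cdot2^{-21b}$. The size bounds follow from Fact 2.2. ∎

## 4 Lower bounds

Our reductions use one row for each assignment to all but $g$ variables of a circuit. The matrix $\mathbf B$ searches over the remaining $g$ variables. Throughout, $\nu$ is sufficiently large.

**Lemma 4.1.** *Let $F$ be a circuit of fan-in two with $\nu$ inputs, $s$ gates and depth $\Delta$. Let $(J,a)$ be either $(2s+1,s)$ or $(4^{\Delta+1},2\Delta)$. Suppose that $\nu\le2^{b_0}\le2^{b_1}$ and $2^g(10J+4)\le2^{b_1}$. Then there is a program with*
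$$W_0\le\nu/b_0+4,\qquad W_1\le(\nu+a)/b_1+4$$
*that accepts $v\in\{0,1\}^{\nu-g}$, padded with zeros, exactly when $F(v,y)=1$ for some $y\in\{0,1\}^g$. It can be built in time $N^{O(1)}$.*

*Proof.* A *bit operation* adds to one bit a function of at most two other bits. The value of $F$ can be added to a target bit by at most $J$ bit operations, using $a$ scratch bits that start and end at zero. For the first pair $(J,a)$, compute every gate, add the output, and uncompute. For the second, recursively compute the two children of the top gate into two scratch bits, apply the gate, and uncompute both children.

A bit operation takes five instructions: copy its two arguments to a scratch word, update the target, and erase the copies. Any permutation $\varphi$ of the contents of a word takes four instructions and a scratch word:
$$(z,0)\to(z,\varphi(z))\to(0,\varphi(z))\to(\varphi(z),\varphi(z))\to(\varphi(z),0).$$

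The program first copies $v$ to bank $1$, using at most $\nu$ reads of bank $0$. Its output word holds a flag bit and a counter of $g+1$ bits. For each hard-wired $y$, it adds $F(v,y)$ to the flag, adds the flag to the counter modulo $2^{g+1}$, and adds $F(v,y)$ to the flag again. This takes at most $2^g(10J+4)$ reads of bank $1$. At the end the flag is zero, and the counter holds the number of satisfying $y$. ∎

**Lemma 4.2.** *Suppose that $\mathbf B$ and the rows $\mathbf a_v$ satisfy (i) and (ii) of Theorem 3.2. Form $\mathbf A$ by appending to $\mathbf B$ the rows $\lambda\mathbf a_v$ for $n'$ inputs $v$, where $\lambda^p=R^{-p}/n'$. Then accepted inputs have sensitivity at least $1/(2n')$, and rejected inputs have sensitivity at most $R^{-2p}/n'$. In particular, for large $R$, an $R$-approximation identifies the accepted inputs.*

*Proof.* The vector in (i) gives sensitivity at least $\lambda^p/(R^{-p}+n'\lambda^p)=1/(2n')$. Property (ii) gives sensitivity at most $\lambda^pR^{-p}$. ∎

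### 4.1 Approximating all $\ell_p$ sensitivities

*Proof of Theorem 1.2 for approximations.* Let $\kappa=\log E\ge2$, and let $c$ be a large constant depending only on $p$. Set
$$g=\Big\lceil\frac{\nu}{E\kappa^c}\Big\rceil,\qquad b_1=2g,\qquad b_0=\Big\lceil\frac g{\kappa^c}\Big\rceil,\qquad\delta=\kappa^{-2c}.$$
Consider a formula of size $2^{\varepsilon\nu}$, where $\varepsilon$ is small in terms of $p$ and $E$. By Fact 2.3 we may assume that its depth is $O(\varepsilon\nu)$. So Lemma 4.1 applies with the second pair $(J,a)$, and $a\le\nu$.

Both banks have at most $E\kappa^{2c}+4$ words. For large $c$, it follows that $(\log W_j)^C\le((2c+2)\kappa)^C\le\kappa^{c/2}$. Hence
$$R\le N_0\le2^{g/4},\qquad\log N\le3g\kappa^{c/2}\le\min\Big\{\frac{4\nu}{E\kappa^{c/2}},\ 3\kappa^{3c/2}b_0\Big\}.$$
Consequently, for any constant $c_1$ depending only on $p$, we can choose $c$ so that
$$N^{c_1E}\le2^{\nu/2},\qquad N^{c_1\delta}\le\sqrt R.\tag{4.1}$$

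Apply Theorem 3.2 and Lemma 4.2 to all $n'=2^{\nu-g}$ inputs. The matrix $\mathbf A$ has $d\le N$ columns and $O(2^{\nu-3g/4})$ nonzero entries, and it is built in time $\widetilde O(2^{\nu-3g/4})$. By (4.1), an $\widetilde O(d^\delta)$-approximation is an $R$-approximation, so it decides satisfiability. The assumed algorithm takes time
$$\widetilde O\big(2^{\nu-3g/4}\sqrt R+2^{\nu/2}\big)=O(2^{\nu-g/2}).$$
Since $g=\Omega(\nu)$, this contradicts the formula hypothesis. ∎

*Proof of Theorem 1.3.* Use the same reduction with the first pair $(J,a)$ in Lemma 4.1 and
$$g=\lceil\nu/(\log\nu)^{C+1}\rceil,\qquad b_1=2g,\qquad b_0=\lceil g/(\log\nu)^{C+1}\rceil.$$
Now $W_j\le\nu^{O(1)}$, so $N_0=2^{o(g)}$ and $N=2^{o(\nu)}$. Also $\alpha\le R\le N_0$. The algorithm therefore decides satisfiability in time $2^{\nu-g+o(g)}$. ∎

### 4.2 Overestimates for $p<2$

In the matrix above, the rows of $\mathbf B$ carry nearly all of the total sensitivity. To handle overestimates we must reduce their share. We do so by tensoring with a nearly Euclidean norm.

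*Proof of Theorem 1.2 for overestimates.* Keep the parameters from the proof for approximations. By Fact 2.3, it suffices to find the solution of a formula that has exactly one. We repeat the procedure $O(\nu)$ times, cutting off runs that exceed the time bound.

Let $r$ be the least power of two with $r^{1-p/2}\ge NR^{2p}$, so that $r=N^{O(1)}$. Let $\mathbf H$ have as its rows the $M=r^{O(1)}$ sign vectors of Fact 2.3, scaled by $M^{-1/p}$. Then $\|\mathbf H\mathbf e_j\|_p=1$. Four-wise independence and the inequality $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$ give
$$\|\mathbf H\mathbf y\|_p\ge\|\mathbf y\|_2/\sqrt3.\tag{4.2}$$

Divide the $n'$ inputs into $r$ groups of size $\ell=n'/r$, and let $j(v)$ be the group of $v$. Let $\mathbf A$ consist of $\mathbf B\otimes\mathbf H$ and the rows $\lambda\,\mathbf a_v\otimes\mathbf e_{j(v)}$, where $\lambda^p=R^{-p}/\ell$. The block $\mathbf B\otimes\mathbf H$ has $N^{O(1)}$ entries, and every other row has at most $N_0$ nonzero entries. By (4.1), the assumed algorithm returns an $R$-overestimate in time $O(2^{\nu-g/2})$.

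Suppose that $|\mathbf a^\top\mathbf x|\le\mu\|\mathbf B\mathbf x\|_p$ for all $\mathbf x$. Applying (4.2) in the second tensor factor, and then this bound in the first, gives
$$|(\mathbf a\otimes\mathbf h)^\top\mathbf z|\le\sqrt3\,\mu\,\|\mathbf h\|_2\,\|(\mathbf B\otimes\mathbf H)\mathbf z\|_p\qquad\text{for all }\mathbf h,\mathbf z.$$
With $\mu=1$, this shows that the rows of $\mathbf B\otimes\mathbf H$ have total sensitivity at most $3Nr^{p/2}\le3rR^{-2p}$. With $\mu=1/R$, it shows that the rejected inputs contribute at most $3n'\lambda^pR^{-p}=3rR^{-2p}$. The one accepted input contributes at most $1\le rR^{-2p}$. Hence $\mathfrak S\le7rR^{-2p}$.

For the accepted input $v$, take $\mathbf z=\mathbf x\otimes\mathbf e_{j(v)}$ with $\mathbf x$ from (i). At most $\ell$ of the appended rows are nonzero on $\mathbf z$. So the row of $v$ has sensitivity at least $\lambda^p/(R^{-p}+\ell\lambda^p)=1/(2\ell)$.

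At most $2\ell R\,\mathfrak S\le14n'/R$ inputs receive an estimate this large. Trying all $2^g$ completions of each finds the solution in time $2^{\nu-b_0+O(\varepsilon\nu)}$. Since $b_0=\Omega(\nu)$, this contradicts the formula hypothesis for small $\varepsilon$. ∎

### 4.3 Approximating $\ell_1$ sensitivities

For $p=1$, any number of compiled programs can be combined by an OR without reducing the gap. The search over $2^g$ completions then costs only a factor $2^g$ in the dimension.

*Proof of Theorem 1.4.* We may assume $E\ge2$. Given a polynomial-size circuit $F$, set
$$g=\lfloor\nu/(2E)\rfloor,\qquad b_0=b_1=\lceil\nu/(\log\nu)^{C+1}\rceil.$$
For each $y\in\{0,1\}^g$, apply Lemma 4.1 to $F(\cdot,y)$ with no searched variables, and compile the resulting program into $\mathbf B_y$. Here $N=2^{o(\nu)}$, and $\mathbf a_v$ is the same for every $y$.

Let $\mathbf B$ be block diagonal with blocks $\mathbf B_y$, and represent $v$ by the linear form $\sum_y\mathbf a_v^\top\mathbf x_y$. If some program accepts $v$, a vector supported on its block satisfies (i). If all of them reject $v$, then
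$$\Big|\sum_y\mathbf a_v^\top\mathbf x_y\Big|\le\frac1R\sum_y\|\mathbf B_y\mathbf x_y\|_1=\frac1R\|\mathbf B\mathbf x\|_1,$$
which is (ii).

Now replace each input coordinate of the first block by the sum of that coordinate over all blocks. This change of variables is invertible over the integers. Afterwards, the row for $v$ has at most $N_0$ nonzero entries.

Apply Lemma 4.2 to all $2^{\nu-g}$ inputs. The resulting matrix has
$$n=\Theta(2^{\nu-g}),\qquad d=2^{g+o(\nu)},\qquad\mathrm{nnz}(\mathbf A)\le2^{\nu-g}N_0+(2^gN)^2=nd^{o(1)}.$$
The assumed approximation factor is at most $R$. The algorithm therefore decides satisfiability in time
$$2^{o(\nu)}\big(2^{\nu-g}\,2^{(1-\varepsilon)g}+2^{gE}\big)=2^{(1-\varepsilon/(2E)+o(1))\nu}.$$
The saving does not depend on the polynomial bounding the size of $F$. This contradicts the circuit hypothesis. ∎
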